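\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Learning the Weights and the Decision Together:\\ Minimax Regret on Dynamic Networks\\ with Jammed Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a switching directed network face arbitrary convex costs, and up to $b$ of the $n$ agents may be jammed. This paper asks whether the network can learn whom to trust and what to decide at the same time, so as to compete with the best fixed pair of weights and decision in hindsight. We determine the minimax regret of this non-convex problem in terms of $n$, $b$, the dimension $d$, the horizon $T$, and the latency $\tau$ of the network, up to a doubly logarithmic factor. When a fixed fraction of the agents may be discarded, that factor is constant and the regret is
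\[
\Theta\Big(\min\Big\{\tau^{1/3}T^{2/3},\ \min\{n,d\}^{1/4}\sqrt{\tau T}\Big\}\Big).
\]
The upper bound is attained by a randomized dual averaging algorithm, and the lower bound holds on every connected undirected graph. Every deterministic algorithm has linear regret. For least squares estimation with a minority of jammed sensors, regret $O(\sqrt{\tau T})$ is attainable for all $n$ and $d$.
\end{abstract}

\section{Introduction}

A sensor network in a hostile environment has two things to learn: the quantity that it was deployed to estimate, and which of its sensors deserve to be believed. The two tasks are coupled. A sensor is judged by how well it fits the current estimate, and the estimate is computed from the sensors that were judged to be reliable.

The first task is well understood when the weights of the agents are fixed. Online convex optimization \cite{Zinkevich} and dual averaging \cite{Nesterov} were brought to networks by Yan \textit{et al.} \cite{Yan} and Duchi \textit{et al.} \cite{Duchi}. The regret is of order $\sqrt T$, and Wan \textit{et al.} \cite{Wan} found its nearly optimal dependence on the spectral gap.

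Hosseini, Chapman, and Mesbahi \cite{HCM} proposed to carry out both tasks online. They embedded a multiplicative weight update \cite{FS} in distributed dual averaging, so that jammed sensors would be eliminated without any model of the noise. Their paper works with two separate regrets. One compares the weights with the best fixed weights, for the losses that were realized. The other compares the decisions with the best fixed decision, for a fixed global cost. Neither compares the network with one that knew from the start which sensors to discard and that optimized over the remaining ones. That comparison is the subject of this paper.

Other work on unreliable agents has used different benchmarks. Dong \textit{et al.} \cite{Dong} measured regret on the average cost of the honest agents. They showed that it grows linearly for gradient descent with robust aggregation, and obtained sub-linear regret for independent and identically distributed costs. Su and Vaidya \cite{SV} and Sahoo \textit{et al.} \cite{Sahoo} relaxed the objective to some convex combination of the honest costs. Van Erven \textit{et al.} \cite{vanErven} allowed a sub-linear number of outlying rounds, and Chen \textit{et al.} \cite{CKM} studied resilient estimation under a statistical measurement model. In offline robust statistics, the classical approach is to minimize jointly over the parameter and the retained observations, as in least trimmed squares \cite{Rousseeuw}. We study the online counterpart, which we call the \emph{joint regret}.

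We are not aware of earlier bounds on the joint regret beyond those given by standard reductions to expert advice \cite{CBL}. Suppose that a fixed fraction of the agents may be discarded, and ignore the network. One expert for each subset of agents gives $O(\sqrt{nT})$. One expert for each point of a grid of decisions, each running the capped weight update of \cite{WK}, gives $O(\sqrt{dT\ln T})$. Both bounds are vacuous when $n$ and $d$ exceed $T$.

This paper makes three contributions.
\begin{enumerate}
\item We give an algorithm that improves these bounds to $O(\min\{T^{2/3},\min\{n,d\}^{1/4}\sqrt T\})$. Hence the time needed to reach a given average regret is bounded independently of the number of agents and the dimension, apart from the latency of the network. The result covers every number of jammed agents and all switching directed graphs of bounded latency (Theorem \ref{thm:upper}).
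\item We prove a lower bound in all five parameters $n,b,d,\tau,T$ (Theorem \ref{thm:lower}). The two bounds agree up to a constant, except for a doubly logarithmic factor on the term $\sqrt{\tau T}$ when the jammed fraction tends to zero. We also show that all deterministic algorithms, including that of \cite{HCM}, have linear joint regret (Theorem \ref{thm:det}).
\item For the least squares sensor model of \cite{HCM}, we show that joint regret $O(\sqrt{\tau T})$ is attainable with any minority of jammed sensors (Theorem \ref{thm:ls}).
\end{enumerate}
These are results about regret. The agents relay their cost functions, and the optimal algorithm is not computationally efficient. Proposition \ref{prop:size} gives a variant of polynomial size for each fixed accuracy.

Several ingredients are borrowed. Conditioning on a few random coordinates to weaken correlations is the pinning, or correlation rounding, technique of \cite{Montanari,BRS,RT}. It was combined with entropies of the pinned variables in \cite{Risteski,JKR}. Our proximal function also uses the dilation of \cite{Hoda}, and learning at several scales is familiar from online chaining \cite{GG}. The new step is to play coarse conditional means with small probability. By convexity this yields a gain, which cancels the cost of learning the finer scales.

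Notation is collected in \S\ref{sec:background}, and the joint regret is defined in \S\ref{sec:problem}. The two halves of the algorithm are described in \S\ref{sec:da} and \S\ref{sec:weights} and analyzed in \S\ref{sec:analysis}. The lower bounds follow in \S\ref{sec:lower}, sensor networks are treated in \S\ref{sec:estimation}, and \S\ref{sec:conclusion} lists what remains open.

\section{Background and Preliminaries}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $(u)_+=\max\{u,0\}$. The set of probability vectors in $\mathbb R^n$ is $\Omega$, and $\mathrm{KL}$ denotes relative entropy. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

\subsection{Graphs}\label{sub:graphs}

There are $n\ge3$ agents, which communicate over directed graphs $\mathcal G^t=([n],E^t)$. In round $t$ each agent commits to an action, observes its own cost function, and then sends messages along $E^t$.

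The network has \emph{latency} at most $\tau$ if whatever is observed in round $t$ can be relayed to all agents before they act in round $t+\tau$. The latency of a fixed strongly connected graph is its diameter. In the switching model of \cite{HCM}, time is divided into windows of $\delta$ rounds, and the union of the graphs in each window is strongly connected. Each complete window then informs a new agent until all are informed, so the latency is at most $n\delta$.

Agent $i$ is \emph{$D$-remote} if there is a set $F$ of $\lceil n/2\rceil$ agents such that, for all $t$, nothing observed by $F$ in round $t$ can influence an action of $i$ before round $t+D$. Every agent is $1$-remote. In a connected undirected graph of diameter $\tau$, take two nodes at distance $\tau$. Every node is at distance at least $\tau/2$ from one of them, so one of them is $\lceil\tau/2\rceil$-remote. In a path whose edges are present once every $\delta$ rounds, an end node is $((\lfloor n/2\rfloor-1)\delta+1)$-remote.

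\subsection{Regret}

Decisions lie in a nonempty closed convex subset $\chi$ of the unit ball of $\mathbb R^d$. The cost $f_{t,j}:\mathbb R^d\to\mathbb R$ of agent $j$ in round $t$ is convex, $1$-Lipschitz, and at most $1$ in absolute value on $\chi$. We call such costs \emph{admissible}. For radius $R$, Lipschitz constant $L$, and range $[-LR,LR]$, all bounds are multiplied by $LR$. The cost sequence is arbitrary and is fixed before the agents draw their random bits.

For weights $q\in\Omega$ and a decision $x\in\chi$, the global cost is
\[
\ell_t(q,x)=\sum_{j=1}^nq_jf_{t,j}(x).
\]
The usual regret compares $\sum_t\ell_t(q,x(t))$ with $\min_x\sum_t\ell_t(q,x)$ for the uniform vector $q$. Other vectors arise from link weights. With a fixed row stochastic matrix whose stationary vector is $\pi$, distributed dual averaging accumulates the $\pi$-weighted sub-gradients \cite{HCM}, and therefore optimizes $\ell_t(\pi,\cdot)$. We let the agents choose this vector directly.

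\section{Problem Statement}\label{sec:problem}

Let $1\le b\le n-1$ be the number of agents that may be discarded, and put $m=n-b$. The allowed weights are
\[
\mathcal Q=\{q\in\Omega:\ q_j\le1/m\ \text{for all }j\}.
\]
The vertices of $\mathcal Q$ are the uniform distributions on $m$ agents. In round $t$, agent $i$ chooses a pair $(q^i(t),x^i(t))\in\mathcal Q\times\chi$. Its \emph{joint regret} is
\begin{equation}\label{eq:joint}
\Reg_T(i)=\sum_{t=1}^T\ell_t\big(q^i(t),x^i(t)\big)-\min_{q\in\mathcal Q,\,x\in\chi}\sum_{t=1}^T\ell_t(q,x).
\end{equation}
The function $\ell_t$ is convex in each argument, but it need not be jointly convex. For $b=n-1$ the benchmark is the best single agent, as in the weight selection of \cite{HCM}, together with that agent's best decision.

A jammed agent has arbitrary admissible costs but relays messages correctly. Suppose that the costs are non-negative and that $U$ is a set of $m$ agents that are not jammed. Then \eqref{eq:joint} gives
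\begin{equation}\label{eq:honest}
\sum_{t}\sum_{j\in U}q^i_j(t)f_{t,j}(x^i(t))\le\min_{x\in\chi}\frac1m\sum_t\sum_{j\in U}f_{t,j}(x)+\Reg_T(i),
\end{equation}
and the weights on $U$ sum to at least $1-b/m$ in every round. A bound on the joint regret is thus a guarantee on the costs of the reliable agents, whatever the jammed ones report.

The results are expressed through the parameters
\[
r=\min\{b,m\},\qquad\varepsilon=\frac rm,\qquad\Lambda=\ln\frac{en}r,\qquad\rho=\min\{r,\lceil d/\Lambda\rceil\},
\]
and the rate
\begin{equation}\label{eq:Phi}
\Phi(T)=\min\Big\{\varepsilon T,\ \ \Lambda^{1/3}(\varepsilon T)^{2/3},\ \ \rho^{1/4}\sqrt{\varepsilon\Lambda T}\Big\}.
\end{equation}
Equivalently, with $\kappa(T)=(\varepsilon T/\Lambda)^{2/3}$,
\begin{equation}\label{eq:Phi2}
\Phi(T)=\begin{cases}\varepsilon T&\text{if }\kappa(T)<1,\\ \min\{\rho,\kappa(T)\}^{1/4}\sqrt{\varepsilon\Lambda T}&\text{if }\kappa(T)\ge1.\end{cases}
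\end{equation}
We also note that $\ln(n/m)\le\varepsilon\Lambda$. Indeed, if $b<m$ then $\ln(n/m)=\ln(1+\varepsilon)\le\varepsilon$, and otherwise $\varepsilon=1$ and $r=m$.

\section{Lifted Dual Averaging}\label{sec:da}

We first describe a learner that sees all costs at the end of each round. The network is restored in \S\ref{sub:switching}.

Index the vertices of $\mathcal Q$ by the $r$-element sets $A\subset[n]$. The vertex $q^A$ is uniform on the complement of $A$ if $b<m$, and uniform on $A$ if $b\ge m$. In both cases there are constants $\beta_0,\beta$ such that
\begin{equation}\label{eq:vertex}
q^A_j=\beta_0+\beta\,\ind{j\in A},\qquad|\beta|=1/m.
\end{equation}
Fix a finite $(1/T)$-net $\chi_0\subseteq\chi$. A \emph{belief} $\mu$ is a probability distribution on pairs $(A,x)$ with $x\in\chi_0$. It defines the following experiment. Draw $(A,x)$ from $\mu$. Given $(A,x)$, draw a uniformly random ordering $j_1,\dots,j_r$ of $A$ and, independently, an agent $J$ with distribution $q^A$. The indices $j_1,j_2,\dots$ are called \emph{pins}.

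A ball in $\mathbb R^d$ is covered by $5^d$ balls of half its radius. Hence $\chi_0$ has nested partitions of depths $h=0,1,\dots$ such that the partition of depth $h$ has at most $5^{dh}$ cells, each within distance $2^{-h}$ of a fixed center. Let $P_h(x)$ be the cell of depth $h$ that contains $x$.

The algorithm uses \emph{levels} $s=0,\dots,S$. Level $s$ consists of a number of pins $l_s\le r$, a depth $h_s$, and a step size $\eta_s>0$. Both $l_s$ and $h_s$ are non-decreasing in $s$, and $l_0=h_0=0$. The \emph{signal} of level $s$ is
\[
\sigma_s=\big(j_1,\dots,j_{l_s},\,P_{h_s}(x),\,J\big).
\]
Thus $\sigma_{s-1}$ is a function of $\sigma_s$. Let $\Sigma_s$ be the set of values that $\sigma_s$ takes under the uniform belief. Its size is at most $U_s=n\,5^{dh_s}\,n!/(n-l_s)!$. For $\sigma\in\Sigma_s$, let $o(\sigma)$ be the center of its cell, and put
\[
p^\mu_s(\sigma)=\Prob_\mu(\sigma_s=\sigma),\qquad y^\mu_s(\sigma)=\E_\mu[x\mid\sigma_s=\sigma].
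\]
The proximal function is
\begin{equation}\label{eq:Psi}
\Psi(\mu)=\sum_{s=0}^S\sum_{\sigma\in\Sigma_s}p_s^\mu(\sigma)\Big[\frac1{\eta_s}\ln\big(U_s\,p^\mu_s(\sigma)\big)+2^{h_s}\sqrt T\,\|y^\mu_s(\sigma)-o(\sigma)\|^2\Big],
\end{equation}
where terms of zero probability are zero. It is continuous and non-negative. It is convex, because $p^\mu_s$ and $p^\mu_sy^\mu_s$ are linear in $\mu$ and the function $\|z-po\|^2/p$ is convex in $(p,z)$.

The belief is updated by dual averaging:
\begin{equation}\label{eq:update}
\mu_t\in\arg\min_\mu\big\{\langle Y_t,\mu\rangle+\Psi(\mu)\big\},\qquad Y_1=0,\qquad Y_{t+1}=Y_t+G_t.
\end{equation}
At a minimizer, $p^{\mu_t}_s(\sigma)>0$ for all $s$ and all $\sigma\in\Sigma_s$. Otherwise a small step toward the uniform belief would lower the objective, since $p\ln p$ has slope $-\infty$ at zero and all other terms are convex and finite.

It remains to define $G_t$. For each level, form the affine function
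\[
a_{t,s}(u)=f_{t,J}(y)+\langle g,u-y\rangle,\qquad y=y^{\mu_t}_s(\sigma_s),\quad g\in\partial f_{t,J}(y).
\]
Sub-gradients and minimizers are selected by a fixed rule. The function $a_{t,s}$ depends on the experiment only through $\sigma_s$, and $a_{t,s}\le f_{t,J}$. We set
\begin{equation}\label{eq:G}
G_t(A,x)=\E[a_{t,S}(x)\mid A,x]\ \le\ \ell_t(q^A,x).
\end{equation}
The analysis is written in terms of
\[
V_{t,s}=\E_{\mu_t}f_{t,J}\big(y^{\mu_t}_s(\sigma_s)\big)=\E_{\mu_t}a_{t,s}(x).
\]
Jensen's inequality gives $V_{t,0}\le\dots\le V_{t,S}=\langle G_t,\mu_t\rangle$.

\section{Distributed Dynamic Weight Selection}\label{sec:weights}

The quantity $V_{t,s}$ is not the cost of a legal action, since the point at which $f_{t,J}$ is evaluated depends on $J$. A legal action is obtained by \emph{rounding $\mu_t$ at level $s$}:
\begin{enumerate}
\item If $l_s<r$, choose $l$ uniformly from $\{0,\dots,l_s\}$. If $l_s=r$, put $l=r$.
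\item Sample $\omega_l=(j_1,\dots,j_l,P_{h_s}(x))$ from the experiment of $\mu_t$.
\item Play the weights $\bar q_j=\Prob_{\mu_t}(J=j\mid\omega_l)$ and the decision $\bar x_l=\E_{\mu_t}[x\mid\omega_l]$.
\end{enumerate}
By convexity, $\bar q\in\mathcal Q$ and $\bar x_l\in\chi$. The complete procedure is Algorithm \ref{alg:main}. It requires $\sum_{s=1}^S2\eta_s\le1$.

\begin{algorithm}
\For{$t=1$ \KwTo $T$}{
Compute $\mu_t$ from \eqref{eq:update}\;
Choose level $s-1$ with probability $2\eta_s$ for $s=1,\dots,S$, and level $S$ with the remaining probability\;
Round $\mu_t$ at the chosen level and play the resulting pair\;
Receive $f_{t,1},\dots,f_{t,n}$ and set $Y_{t+1}=Y_t+G_t$\;
}
\caption{Joint selection of weights and decisions}\label{alg:main}
\end{algorithm}

\subsection{Switching Topologies}\label{sub:switching}

On a network of latency at most $\tau$, each agent forwards the cost functions of the last $\tau$ rounds that it has seen, labeled by agent and round. Following \cite{WO}, it runs $\tau$ copies of Algorithm \ref{alg:main}, one for each residue of $t$ modulo $\tau$. Each copy has horizon $\lceil T/\tau\rceil$ and receives all of its costs before it has to act again. The agents need to know $\chi,n,b,\tau$, and $T$, and nothing else about the graphs.

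\section{Regret Analysis}\label{sec:analysis}

We bound the loss due to rounding, then the regret of the beliefs, and finally choose the levels. Define
\[
\gamma_s=\begin{cases}\varepsilon\,2^{-h_s}/\sqrt{l_s+1}&\text{if }l_s<r,\\0&\text{if }l_s=r,\end{cases}
\qquad\quad I_s=\ln\frac nm+l_s\Lambda+2dh_s.
\]

\begin{lem}\label{lem:round}
The pair obtained by rounding $\mu_t$ at level $s$ has expected cost at most $V_{t,s}+\gamma_s$.
\end{lem}
\begin{IEEEproof}
Fix $l$ and put $\tilde x=\E[x\mid\omega_l,J]$. The expected cost is
\[
\E f_{t,J}(\bar x_l)\le\E f_{t,J}(\tilde x)+\E\|\tilde x-\bar x_l\|.
\]
Since $(\omega_l,J)$ is a function of $\sigma_s$, Jensen's inequality bounds the first term by $V_{t,s}$. The second term equals
\begin{equation}\label{eq:cov}
\E\sum_{j=1}^n\big\|\E[\ind{J=j}(x-\bar x_l)\mid\omega_l]\big\|.
\end{equation}
If $l=r$, then $\omega_l$ determines $A$. In that case $J$ is independent of $x$ given $\omega_l$, and \eqref{eq:cov} is zero.

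Let $l_s<r$. The next pin is uniform on the $r-l$ remaining elements of $A$, so \eqref{eq:vertex} gives
\begin{equation}\label{eq:pin}
\Prob(J=j\mid x,\omega_l)=\beta_0+\beta\,\ind{j\in\{j_1,\dots,j_l\}}+\beta(r-l)\Prob(j_{l+1}=j\mid x,\omega_l).
\end{equation}
The first two terms on the right are functions of $\omega_l$ and contribute nothing to \eqref{eq:cov}. Hence \eqref{eq:cov} equals
\[
\frac{r-l}m\,\E\|\bar x_{l+1}-\bar x_l\|\le\varepsilon\,\E\|\bar x_{l+1}-\bar x_l\|.
\]
The sequence $\bar x_0,\bar x_1,\dots$ is a martingale, and $\bar x_0$ is the mean of $x$ within its cell. Therefore
\[
\sum_{l=0}^{l_s}\E\|\bar x_{l+1}-\bar x_l\|^2\le\E\|x-\bar x_0\|^2\le4^{-h_s}.
\]
Averaging over $l$ and applying the Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

The next lemma shows that the cost of learning level $s$ is proportional to the Jensen gap $V_{t,s}-V_{t,s-1}$.

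\begin{lem}\label{lem:da}
For every $A$ and every $x^*\in\chi_0$,
\[
\sum_{t=1}^T\big(V_{t,S}-\ell_t(q^A,x^*)\big)\le\sum_{s=0}^S\Big(\frac{I_s}{\eta_s}+2^{1-h_s}\sqrt T\Big)+2\eta_0T+\sum_{t=1}^T\sum_{s=1}^S2\eta_s(V_{t,s}-V_{t,s-1}).
\]
\end{lem}
\begin{IEEEproof}
Let $\mu^*$ be the point mass at $(A,x^*)$. Under $\mu^*$, the signal $\sigma_s$ is uniform on $m\,r!/(r-l_s)!$ values. Since $\binom nl/\binom rl\le(en/r)^l$ and $\ln5<2$,
\begin{equation}\label{eq:range}
\Psi(\mu^*)\le\sum_{s=0}^S\Big(\frac{I_s}{\eta_s}+2^{-h_s}\sqrt T\Big).
\end{equation}

Fix $t$. Write $p_s,y_s$ for the quantities of $\mu_t$, and $p'_s,y'_s$ for those of $\mu_{t+1}$. Since all $p_s(\sigma)$ are positive, $\Psi$ is differentiable at $\mu_t$. The Bregman divergence of $\|z-po\|^2/p$ between $(p',p'y')$ and $(p,py)$ is $p'\|y'-y\|^2$. Thus the Bregman divergence of $\Psi$ between $\mu_{t+1}$ and $\mu_t$ is
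\[
B_t=\sum_{s=0}^S\Big[\frac1{\eta_s}\mathrm{KL}(p_s'\|p_s)+2^{h_s}\sqrt T\sum_\sigma p'_s(\sigma)\|y'_s(\sigma)-y_s(\sigma)\|^2\Big].
\]
Let $F_t$ be the objective in \eqref{eq:update}. Optimality of $\mu_t$ gives $F_t(\mu_{t+1})\ge F_t(\mu_t)+B_t$, that is,
\[
F_{t+1}(\mu_{t+1})\ge F_t(\mu_t)+B_t+\langle G_t,\mu_{t+1}\rangle.
\]
We sum over $t$ and use $F_1\ge0$, $F_{T+1}(\mu_{T+1})\le F_{T+1}(\mu^*)$, and \eqref{eq:G}. This yields
\begin{equation}\label{eq:ftrl}
\sum_t\big(V_{t,S}-\ell_t(q^A,x^*)\big)\le\Psi(\mu^*)+\sum_t\big(\langle G_t,\mu_t-\mu_{t+1}\rangle-B_t\big).
\end{equation}

To bound the last sum, put $a_{t,-1}\equiv-1$ and write
\[
a_{t,s}(x)-a_{t,s-1}(x)=D_s(\sigma_s)+\langle u_s(\sigma_s),x-y_s(\sigma_s)\rangle,\qquad D_s=f_{t,J}(y_s)-a_{t,s-1}(y_s).
\]
Here $\|u_s\|\le2$ and $0\le D_0\le2$. For $s\ge1$, convexity and the Lipschitz condition give $0\le D_s\le2\|y_s-y_{s-1}\|\le4$. Since $a_{t,s-1}$ is affine and is determined by $\sigma_s$, we also have $\E_{\mu_t}D_s=V_{t,s}-V_{t,s-1}$ for $s\ge1$. Summing over the levels,
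\[
\langle G_t,\mu_t-\mu_{t+1}\rangle=\sum_{s=0}^S\sum_{\sigma\in\Sigma_s}\Big[(p_s-p'_s)D_s-p'_s\langle u_s,y'_s-y_s\rangle\Big](\sigma).
\]
We pair each term with the corresponding term of $B_t$. The Gibbs variational inequality, followed by $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives
\[
\sum_\sigma(p_s-p'_s)D_s-\frac{\mathrm{KL}(p'_s\|p_s)}{\eta_s}\le\E_{\mu_t}D_s+\frac1{\eta_s}\ln\E_{\mu_t}e^{-\eta_sD_s}\le\frac{\eta_s}2\E_{\mu_t}D_s^2.
\]
This is at most $2\eta_0$ for $s=0$, and at most $2\eta_s(V_{t,s}-V_{t,s-1})$ for $s\ge1$. Moreover,
\[
-\langle u_s,y'_s-y_s\rangle-2^{h_s}\sqrt T\,\|y'_s-y_s\|^2\le2^{-h_s}/\sqrt T.
\]
Substituting these bounds and \eqref{eq:range} into \eqref{eq:ftrl} proves the lemma.
\end{IEEEproof}

We can now prove the upper bound. Put $\lambda=\ln\ln\big(16\min\{\rho,1/\varepsilon\}\big)$, and note that $\lambda\ge1$.

\begin{thm}\label{thm:upper}
Let $T\ge\tau$. The levels can be chosen so that, on every sequence of directed graphs of latency at most $\tau$, for all admissible costs and all agents $i$,
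\[
\E\,\Reg_T(i)\le C\Big(\lambda\sqrt{\tau T}+\tau\,\Phi(T/\tau)\Big).
\]
\end{thm}
\begin{IEEEproof}
The joint regret is at most the sum of the joint regrets of the $\tau$ copies, padded with zero costs if necessary. Since $\lceil T/\tau\rceil\le2T/\tau$ and $\Phi(2u)\le2\Phi(u)$, it suffices to treat $\tau=1$.

\emph{Cancellation.} By Lemma \ref{lem:round} and $V_{t,s}\le V_{t,S}$, the expected cost in round $t$ is at most
\[
V_{t,S}+\gamma_S+\sum_{s=1}^S2\eta_s\big(\gamma_{s-1}-(V_{t,s}-V_{t,s-1})\big).
\]
The Jensen gaps cancel those of Lemma \ref{lem:da}. The minimum in \eqref{eq:joint} is attained at a vertex of $\mathcal Q$, and moving the decision to $\chi_0$ costs at most $1$ in total. With $\eta_0=\sqrt{I_0/(2T)}$ we obtain
\begin{equation}\label{eq:master}
\E\,\Reg_T\le1+\sqrt{8I_0T}+2\sqrt T\sum_{s=0}^S2^{-h_s}+\sum_{s=1}^S\Big(\frac{I_s}{\eta_s}+2\eta_s\gamma_{s-1}T\Big)+\gamma_ST.
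\end{equation}

Write $\kappa=\kappa(T)$. If $\kappa<1$, take $S=0$. When $b<m$, we have $I_0\le\ln2$ and \eqref{eq:master} is at most $C\sqrt T+\varepsilon T$. When $b\ge m$, we have $\Reg_T\le2T=2\varepsilon T$. By \eqref{eq:Phi2} this settles the case.

From now on let $\kappa\ge1$, and put
\[
K=\min\{\rho,\lfloor\kappa\rfloor\},\qquad\eta=(K/\kappa)^{3/4}\le1,\qquad W=K^{1/4}\sqrt{\varepsilon\Lambda T}.
\]
Then
\begin{equation}\label{eq:W}
\frac{K\Lambda}\eta=\frac{\eta\varepsilon T}{\sqrt K}=W,\qquad\sqrt{I_0T}\le W\le\Phi(T).
\end{equation}

\emph{Levels that add pins.} Start from $K$ and apply $l\mapsto\lfloor l^{3/2}/(2\sqrt K)\rfloor$ until $0$ is reached. List the resulting values as $0=l_0<l_1<\dots<l_{S'}=K$, and give these levels depth zero. For $1\le s\le S'$ put
\[
\theta_s=l_s/K,\qquad\eta_s=\eta\,\theta_s^{7/8}/12.
\]
Since $l_{s-1}\le l_s/2$, we have $\theta_s\le2^{s-S'}$. In particular, $\sum_s\theta_s^{7/8}\le2.2$ and $\sum_s\theta_s^{1/8}\le13$.

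We have $I_s\le2\theta_sK\Lambda$. The inequality $l_{s-1}+1\ge K\theta_s^{3/2}/2$ gives $\gamma_{s-1}\le\sqrt2\,\varepsilon K^{-1/2}\theta_s^{-3/4}$. By \eqref{eq:W},
\[
\frac{I_s}{\eta_s}+2\eta_s\gamma_{s-1}T\le25\,W\theta_s^{1/8}.
\]
These terms sum to at most $CW$.

If $K=r$, take $S=S'$; then $\gamma_S=0$. If $K<\rho$, take $S=S'$ as well. In this case $\kappa<K+1\le\rho$, so $\gamma_ST\le\varepsilon T/\sqrt\kappa=\Phi(T)$.

\emph{Levels that refine cells.} The remaining case is $K=\rho<r$, in which $d\le K\Lambda$. Let $\bar h\ge0$ be the largest integer with $\eta2^{\bar h/2}\le1$. For $h=1,\dots,\bar h$, append a level $s=S'+h$ with $K$ pins, depth $h$, and step size $\eta_s=\eta2^{h/2}/12$. For this level, $I_s\le4hK\Lambda$ and $\gamma_{s-1}\le2^{1-h}\varepsilon/\sqrt K$. Hence
\[
\frac{I_s}{\eta_s}+2\eta_s\gamma_{s-1}T\le49\,h\,2^{-h/2}\,W,
\]
and these terms also sum to at most $CW$. By the choice of $\bar h$ we have $2^{-\bar h}<2\eta^2$, so $\gamma_ST\le2^{-\bar h}W/\eta\le2W$. Finally, $\sum_{h\le\bar h}\eta2^{h/2}\le3.5$. In every case, therefore, $\sum_{s\ge1}2\eta_s\le(2.2+3.5)/6<1$, as the algorithm requires.

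\emph{The number of levels.} It remains to bound $\sum_s2^{-h_s}\le S'+2$. If $S'\ge2$, the inequality $\theta_{s-1}\le\theta_s^{3/2}/2$ gives
\[
1/K\le\theta_1\le2^{-(3/2)^{S'-2}}.
\]
Thus $S'+2\le C\ln\ln(16K)$. If $K\le\varepsilon^{-4}$, then $K\le\min\{\rho,1/\varepsilon\}^4$ and $S'+2\le C\lambda$. If $K>\varepsilon^{-4}$, then $S'+2\le CK^{1/8}\le CK^{1/4}\sqrt\varepsilon$, and so $(S'+2)\sqrt T\le CW$. The theorem follows from \eqref{eq:master}.
\end{IEEEproof}

The exponents have a simple origin. For constant $\varepsilon$, about $K$ nats of information reduce the price of non-convexity to $K^{-1/2}$ per round. Ordinarily, learning $K$ nats costs $\sqrt{KT}$. The cancellation lowers this to $\sqrt{K\cdot K^{-1/2}\,T}=K^{1/4}\sqrt T$. Balancing against $T/\sqrt K$ gives $T^{2/3}$.

\section{Lower Bounds}\label{sec:lower}

In this section $\chi$ is the unit ball of $\mathbb R^d$. No restriction is placed on computation or on the size of messages. Both lower bounds use time-invariant costs that reward an agent for committing to one of several well separated decisions.

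Let $1\le k\le\lceil r/4\rceil$, and let $M$ be an even number with $2\le M\le\max\{2,n/(2r)\}$. Let $e_1,\dots,e_M$ be unit vectors in $\mathbb R^{d_0}$ with sum zero, where $kd_0\le d$. For $s\in[k]$, let $x^{(s)}$ be the $s$th block of $d_0$ coordinates of $x$. Put $g=\lfloor\lceil r/4\rceil/k\rfloor$. Then
\[
r/8\le kg\le\lceil r/4\rceil\le r,\qquad kgM\le\lceil n/2\rceil.
\]
For $M=2$, the last inequality follows from $2\lceil r/4\rceil\le\max\{2,r\}$ and $n\ge3$.

Choose $kgM$ \emph{active} agents, and divide them into groups of size $g$ indexed by $(s,\alpha)\in[k]\times[M]$. Define costs $\phi_j$ as follows.
\begin{itemize}
\item If $b\ge m$, group $(s,\alpha)$ has cost $-\langle e_\alpha,x^{(s)}\rangle$. Of the other agents, $m-kg$ have cost $-1$ and the rest have cost $1$.
\item If $b<m$, group $(s,\alpha)$ has cost $\langle e_\alpha,x^{(s)}\rangle$. Of the other agents, $b-kg$ have cost $1$ and the rest have cost $-1$.
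\end{itemize}
There are enough agents, because $kgM\le\lceil n/2\rceil\le\max\{b,m\}$.

Let $\mathrm{top}(x)$ be the sum of the $k$ largest of the $kM$ numbers $\langle e_\alpha,x^{(s)}\rangle$. The best weights at a given $x$ average the $m$ smallest costs. In both cases, therefore,
\begin{equation}\label{eq:static}
\min_{q\in\mathcal Q}\sum_jq_j\phi_j(x)=\phi_*-\frac gm\,\mathrm{top}(x)\qquad(x\in\chi),
\end{equation}
where the constant $\phi_*$ is the contribution of the inactive agents with cost $-1$.

For a word $a\in[M]^k$, let $x_a$ be the unit vector with blocks $e_{a_s}/\sqrt k$. Let $q_a\in\mathcal Q$ be uniform on the inactive agents with cost $-1$ together with some of the groups. These are the groups $(s,a_s)$ if $b\ge m$, and all the other groups if $b<m$. Then
\begin{equation}\label{eq:word}
\sum_jq_{a,j}\phi_j(x_a)=\phi_*-\gamma,\qquad\text{where}\quad\gamma=\frac{g\sqrt k}m\in\Big[\frac\varepsilon{8\sqrt k},\,1\Big].
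\end{equation}

\subsection{Deterministic Algorithms}

\begin{thm}\label{thm:det}
For every network, every deterministic algorithm, and every agent $i$, there are admissible affine costs with $\Reg_T(i)\ge\varepsilon T/8$.
\end{thm}
\begin{IEEEproof}
Take $k=d_0=1$, $M=2$, and $e_1=-e_2=1$. Then $\gamma\ge\varepsilon/4$, and \eqref{eq:static} equals $\phi_*-\gamma|x^{(1)}|$. Let $\zeta_t\in\{-1,1\}$ be the sign of the first coordinate of $x^i(t)$, and put
\[
2f_{t,j}(x)=\phi_j(x)+\gamma\zeta_tx^{(1)}.
\]
This sequence can be computed in advance, because the algorithm is deterministic. Whatever its weights, agent $i$ pays at least $\phi_*/2$ in each round. One of the two words $a$ satisfies $\sum_t\zeta_tx_a^{(1)}\le0$. For that word, the total cost of $(q_a,x_a)$ is at most $T(\phi_*-\gamma)/2$.
\end{IEEEproof}

Every $q\in\mathcal Q$ is within $\ell_1$-distance $2\varepsilon$ of the uniform vector. Uniform weights with $\tau$ interleaved copies of gradient descent therefore have joint regret at most $2\varepsilon T+C\sqrt{\tau T}$. In the worst case, deterministic adaptation of the weights improves the linear term by no more than a constant factor.

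\subsection{Randomized Algorithms}

\begin{thm}\label{thm:lower}
Let agent $i$ be $D$-remote and let $T\ge D$. For every randomized algorithm there are admissible costs with
\[
\E\,\Reg_T(i)\ge c\Big(\sqrt{DT}+D\,\Phi(T/D)\Big).
\]
\end{thm}
\begin{IEEEproof}
Let $F$ be as in \S\ref{sub:graphs}. Divide time into $N=\lfloor T/D\rfloor$ epochs of length $D$, and use zero costs in the remaining rounds. The costs will be constant within each epoch, independent across epochs, and random only for agents in $F$. The actions of agent $i$ in an epoch are then independent of that epoch's costs. We index epochs by $t$ and measure regret in units of $D$. It suffices to force expected regret $c\sqrt N$ with one distribution of costs, and $c\,\Phi(N)$ with a possibly different one.

\emph{Step 1: the term $\sqrt N$.} Give each agent in $F$ the cost $\zeta_tx_1$, where the $\zeta_t$ are independent uniform signs and $x_1$ is the first coordinate of $x$. Give the other agents cost zero. Every action has expected cost zero. Uniform weights with the best decision have total cost at most $-\frac12|\sum_t\zeta_t|$. The expected regret is at least $c\sqrt N$.

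\emph{Step 2: small dimension.} Put $M=2\max\{1,\lfloor n/(4r)\rfloor\}$ and $d_0=\lceil16\Lambda\rceil$. Then $n/(4r)\le M\le\max\{2,n/(2r)\}$ and $\Lambda/5\le\ln M\le\Lambda$.

Suppose that $d<d_0$. Then $\rho\le17$, so $\Phi(N)\le C\min\{\varepsilon N,\sqrt{\varepsilon\Lambda N}\}$. If $m>n/4$, then $\varepsilon\Lambda\le3$ and Step 1 suffices. If $m\le n/4$, then $\varepsilon=1$ and $F$ contains $M$ disjoint sets of $m$ agents. Apply Lemma \ref{lem:noise} of the Appendix with $p=1/2$ and index set $[M]$. Give the $a$th set the constant cost $\xi_{t,a}$, and give all other agents cost $1/2$. Every action has expected cost $1/2$, so the expected regret is at least $c\min\{N,\sqrt{\Lambda N}\}$, as required.

\emph{Step 3: the main construction.} Suppose that $d\ge d_0$, and put $\bar k=\min\{\lceil r/4\rceil,\lfloor d/d_0\rfloor\}$. Then $\bar k\ge\rho/68$. Let $1\le k\le\bar k$. Take the vectors $e_\alpha$ and the code $\mathcal C\subseteq[M]^k$ of Lemma \ref{lem:code}, and place the active agents in $F$. Let $X$ be the convex hull of $\{x_a:a\in\mathcal C\}$.

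We first bound \eqref{eq:static} from below for $x\in X$. The vectors $v_s=\sqrt k\,x^{(s)}$ have norm at most $1$. Since $\|e_\alpha+e_{\alpha'}\|\le\sqrt3$ for $\alpha\ne\alpha'$, each block has at most one $\alpha$ with $\langle e_\alpha,v_s\rangle>\sqrt3/2$. Hence
\[
\sqrt k\,\mathrm{top}(x)\le\sum_{s=1}^k\max\Big\{\|v_s\|,\frac{\sqrt3}2\Big\}\le\sum_{s=1}^k\Big(1-\frac{1-\|v_s\|^2}8\Big)=k\Big(1-\frac{1-\|x\|^2}8\Big).
\]
Put $p=\gamma/8$ and $\nu(x)=\max_{a\in\mathcal C}\langle x_a,x\rangle$. Since $x$ is a convex combination of the $x_a$, we have $\|x\|^2\le\nu(x)$. Thus
\begin{equation}\label{eq:hedge}
\sum_jq_j\phi_j(x)\ge\phi_*-\gamma+p\,(1-\nu(x))\qquad(q\in\mathcal Q,\ x\in X).
\end{equation}

Next we add rare convex penalties near the points $x_a$. Let $\psi_a(x)=(\langle x_a,x\rangle-31/32)_+$. Distinct codewords satisfy $\langle x_a,x_{a'}\rangle\le7/8$, and hence $\|x_a+x_{a'}\|<31/16$. So at each point of $\chi$, at most one $\psi_a$ is positive. Take $\xi_{t,a}$ from Lemma \ref{lem:noise} with mean $p$ and index set $\mathcal C$, and define
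\[
6f_{t,j}(x)=\phi_j(x)+2\,\mathrm{dist}(x,X)+\begin{cases}\max_{a\in\mathcal C}\xi_{t,a}\psi_a(x)&\text{if $j$ is active},\\ p\max_{a\in\mathcal C}\psi_a(x)&\text{otherwise}.\end{cases}
\]
These costs are admissible. The first and last terms are $1$-Lipschitz, so projecting $x$ onto $X$ does not increase any cost. On $\chi$, the last term has expectation $p(\nu(x)-31/32)_+$ for every agent. By \eqref{eq:hedge}, every fixed action satisfies
\[
6\,\E\,\ell_t(q,x)\ge\phi_*-\gamma+p/32.
\]

Let $w$ be the weight that $q_a$ puts on the active agents; it does not depend on $a$. If $b\ge m$, then $w=kg/m\ge1/8$. If $b<m$, then $w=kg(M-1)/m\ge(r/8)(M/2)/n\ge1/64$. By \eqref{eq:word}, for $a\in\mathcal C$,
\[
6\,\ell_t(q_a,x_a)=\phi_*-\gamma+\frac p{32}-\frac w{32}(p-\xi_{t,a}).
\]
We have $p\ge\varepsilon/(64\sqrt k)$ and $\ln|\mathcal C|\ge ck\Lambda$. By Lemma \ref{lem:noise}, the expected regret is at least
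\[
\frac w{192}\,\E\Big[pN-\min_{a\in\mathcal C}\sum_t\xi_{t,a}\Big]\ge c\min\Big\{\frac{\varepsilon N}{\sqrt k},\ k^{1/4}\sqrt{\varepsilon\Lambda N}\Big\}.
\]
If $\kappa(N)<1$, take $k=1$; the minimum is then $\varepsilon N$. Otherwise take $k=\min\{\bar k,\lfloor\kappa(N)\rfloor\}$. The second term is then the smaller one, and $k\ge c\min\{\rho,\kappa(N)\}$. In both cases \eqref{eq:Phi2} gives the bound $c\,\Phi(N)$.
\end{IEEEproof}

Combining Theorems \ref{thm:upper} and \ref{thm:lower} with the examples of \S\ref{sub:graphs} gives the characterization.

\begin{cor}\label{cor:main}
On every connected undirected graph of diameter $\tau\le T$, the minimax value of $\max_i\E\,\Reg_T(i)$ lies between
\[
c\big(\sqrt{\tau T}+\tau\,\Phi(T/\tau)\big)\qquad\text{and}\qquad C\big(\lambda\sqrt{\tau T}+\tau\,\Phi(T/\tau)\big).
\]
For $n\ge4$ and $\tau=n\delta\le T$, the same bounds hold in the worst case over switching directed graphs whose union in each window of length $\delta$ is strongly connected. If $b/n$ is bounded away from $0$ and $1$, the minimax value is
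\[
\Theta\Big(\min\Big\{\tau^{1/3}T^{2/3},\ \min\{n,d\}^{1/4}\sqrt{\tau T}\Big\}\Big).
\]
\end{cor}

The factor $\lambda$ is bounded whenever one of $n/b$, $b$, or $d$ is bounded. The corollary also shows how much jamming can be tolerated at almost no cost. For $d\ge n$, $b\le n/2$, and large $T$, the term $\tau\,\Phi(T/\tau)$ has order $b^{3/4}\sqrt{\Lambda\tau T/n}$. This is $O(\sqrt{\tau T})$ up to $b=(n/\ln n)^{2/3}$. It exceeds $\sqrt{\tau T}$ by a power of $n$ when $b=n^{\vartheta}$ with $\vartheta>2/3$.

\section{Online Distributed Estimation}\label{sec:estimation}

We return to the sensor model of \cite{HCM}, and allow the observation matrices to vary with time. The parameter $\theta$ lies in a compact subset $\Theta$ of the unit ball, and sensor $j$ has the cost
\[
f_{t,j}(\theta)=\tfrac12\|z_{t,j}-H_{t,j}\theta\|^2,\qquad\|z_{t,j}\|^2+\|H_{t,j}\|_F^2\le1.
\]
The measurements and matrices are otherwise arbitrary. These costs are linear in a bounded feature of $\theta$, so level zero alone is enough.

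\begin{thm}\label{thm:ls}
For least squares costs on any network of latency at most $\tau\le T$, there is a randomized algorithm such that, for all agents $i$,
\[
\E\,\Reg_T(i)\le C\sqrt{\tau T\ln(en/m)}.
\]
\end{thm}
\begin{IEEEproof}
By interleaving, it suffices to treat $\tau=1$. Put
\[
\varphi(\theta)=\frac12\begin{bmatrix}1\\\theta\end{bmatrix}\begin{bmatrix}1\\\theta\end{bmatrix}^{\top},\qquad\Gamma_{t,j}=[z_{t,j},-H_{t,j}]^{\top}[z_{t,j},-H_{t,j}].
\]
Both matrices have Frobenius norm at most $1$, and $f_{t,j}(\theta)=\langle\Gamma_{t,j},\varphi(\theta)\rangle$. The costs are thus admissible and linear on the convex hull of $\varphi(\Theta)$.

Let $\chi_0\subseteq\varphi(\Theta)$ be a finite $(1/T)$-net of $\varphi(\Theta)$, and run \eqref{eq:update} with $S=0$ and $\eta_0=\sqrt{I_0/(2T)}$. In round $t$, draw $(A,\varphi(\theta))$ from $\mu_t$ and play $(q^A,\theta)$. By linearity, the expected cost is exactly $V_{t,0}$. Lemma \ref{lem:da} holds for any finite $\chi_0$, and it bounds the expected regret by $1+2\sqrt T+\sqrt{8T\ln(n/m)}$.
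\end{IEEEproof}

Suppose that $b<n/2$, and that $z_{t,j}=H_{t,j}\theta^*+v_{t,j}$ for some $\theta^*\in\Theta$ and all $j$ in an unknown set $U$ of $m$ sensors. For $j\in U$ we have $\|H_{t,j}(\theta-\theta^*)\|^2\le4f_{t,j}(\theta)+2\|v_{t,j}\|^2$. Together with \eqref{eq:honest}, this shows that the estimates $\hat\theta^i(t)$ of every agent satisfy
\[
\E\sum_{t=1}^T\sum_{j\in U}q^i_j(t)\big\|H_{t,j}(\hat\theta^i(t)-\theta^*)\big\|^2\le\frac4m\sum_{t=1}^T\sum_{j\in U}\|v_{t,j}\|^2+C\sqrt{\tau T}.
\]
Up to a sub-linear term, the weighted prediction error is bounded by the noise energy of the reliable sensors. No statistical assumption is made on the noise or on the jammer.

\section{Conclusion}\label{sec:conclusion}

A dynamic network can learn its weights and its decision together, and on average it can match a network that knew which agents to discard. This requires randomization. When a fixed fraction of the agents may be discarded and $n$ and $d$ are large, the minimax regret for convex Lipschitz costs has order $\tau^{1/3}T^{2/3}$. For least squares costs it is $O(\sqrt{\tau T})$.

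Two questions remain open. We do not know whether the factor $\lambda$ in Theorem \ref{thm:upper} can be removed. We also do not know the optimal joint regret when each message is limited to a few vectors in $\mathbb R^d$.

\section{Appendix}

The first lemma is a Bernoulli version of the halving construction of \cite{BPS}.

\begin{lem}\label{lem:noise}
Let $\mathcal C$ be a finite set with $|\mathcal C|\ge2$, let $0<p\le1/2$, and let $N\ge1$. There are independent random vectors $\xi_1,\dots,\xi_N\in\{0,1\}^{\mathcal C}$ with $\E\,\xi_{t,a}=p$ and
\[
\E\Big[pN-\min_{a\in\mathcal C}\sum_{t=1}^N\xi_{t,a}\Big]\ge c\min\Big\{pN,\sqrt{pN\ln|\mathcal C|}\Big\}.
\]
\end{lem}
\begin{IEEEproof}
Put $h=\min\{N,\lfloor\log_2|\mathcal C|\rfloor\}$. Label the elements of $\mathcal C$ by strings in $\{0,1\}^h$ so that every string occurs. Split $[N]$ into $h$ intervals, each of length at least $N/(2h)$. For each $t$ in the $s$th interval, draw two independent Bernoulli variables of mean $p$. Let $\xi_{t,a}$ be the first or the second of them, according to the $s$th bit of the label of $a$.

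The best $a$ takes the smaller of the two sums in every interval. An interval therefore contributes $\frac12\E|Z|$, where $Z$ is the difference of its two sums. This difference is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $v$ is at least $pN/(2h)$, and $\E Z^4\le v+3v^2$. By H\"older's inequality,
\[
\E|Z|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.
\]
The total is at least $\frac18\min\{pN,\sqrt{pNh}\}$. If $h=N$, this minimum is $pN$. Otherwise $h\ge\frac12\ln|\mathcal C|$.
\end{IEEEproof}

The second lemma collects two standard packing facts; the second of them is a form of the Gilbert--Varshamov bound.

\begin{lem}\label{lem:code}
Let $M\ge2$ be even, let $d_0\ge16\ln M$, and let $k\ge1$. There are $M$ unit vectors in $\mathbb R^{d_0}$ with sum zero and pairwise inner products at most $1/2$. There is also a code $\mathcal C\subseteq[M]^k$ with $|\mathcal C|\ge M^{0.15k}>1$ in which distinct words agree in at most $3k/4$ positions.
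\end{lem}
\begin{IEEEproof}
Draw $M/2$ independent uniform vectors from $\{\pm d_0^{-1/2}\}^{d_0}$. By Hoeffding's inequality, the probability that some pair has an inner product above $1/2$ in absolute value is at most $(M^2/4)e^{-d_0/8}<1$. Take an outcome with no such pair, and add the negatives of its vectors.

For the code, let $Z$ be the number of positions in which a uniform word agrees with a given word. Since $2-1/M\le M^{0.6}$ for all integers $M\ge2$,
\[
\Prob(Z>3k/4)\le M^{-3k/4}\,\E M^Z=M^{-3k/4}(2-1/M)^k\le M^{-0.15k}.
\]
A maximal code therefore has at least $M^{0.15k}$ words.
\end{IEEEproof}

Finally, the beliefs can be replaced by their low order marginals, in the manner of Sherali and Adams \cite{SA}. We state this for $\tau=1$; interleaving extends it to networks.

\begin{prop}\label{prop:size}
Let $K$ be an integer with $1\le K<r$ and $K\le\kappa(T)$. There is a variant of Algorithm \ref{alg:main} that solves one convex program with $O(dn^{K+2})$ variables per round and satisfies
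\[
\E\,\Reg_T\le\frac{\varepsilon T}{\sqrt K}+C\Big(K^{1/4}\sqrt{\varepsilon\Lambda T}+\sqrt T\ln\ln(16K)\Big).
\]
\end{prop}
\begin{IEEEproof}
Use only the levels that add pins, ending with $K$ pins. Let a belief now be a joint law of distinct indices $j_1,\dots,j_{K+1}$, an agent $J$, and a point $x\in\chi$ that is a function of these indices. It is described by a mass $p\ge0$ and a first moment $z\in p\chi$ for each of at most $n^{K+2}$ index tuples.

For $0\le l\le K$ and $j\in[n]$, impose two conditions. First, $\Prob(J=j\mid\omega_l)\le1/m$. Second, the two sides of \eqref{eq:pin} have the same conditional expectation given $\omega_l$, both as they stand and after multiplication by $x$. When multiplied by the probability of $\omega_l$, these conditions are linear in $(p,z)$. They define a compact convex set that contains the law generated by every pair $(A,x^*)$ with $x^*\in\chi$.

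Let $\Sigma_s$ consist of the signals that have positive probability under some belief in this set. A belief in the relative interior of the set takes the role of the uniform one. Both $\Psi$ and $\E_\mu a_{t,S}(x)$ depend only on $(p,z)$, and the latter is linear and replaces $\langle G_t,\mu\rangle$. The proof of Lemma \ref{lem:da} is therefore unchanged.

The first condition ensures that $\bar q\in\mathcal Q$. The second is the only consequence of \eqref{eq:pin} used in Lemma \ref{lem:round}. Hence \eqref{eq:master} holds, and the estimates in the proof of Theorem \ref{thm:upper} for the levels that add pins give the bound.
\end{IEEEproof}

\end{document}
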